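# Losing and regaining the rate 1/ε in learning intersections of halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC learning of an intersection of $k$ halfspaces in $\mathbb R^n$, $n,k\ge2$, when the hypothesis must be an intersection of $K\ge k$ halfspaces, that is, a network of $K$ threshold units feeding an AND gate. For fixed $n$, $k$ and confidence, and error $\varepsilon\to0$, we prove that the least $K$ for which $O(1/\varepsilon)$ examples suffice is $\Theta(nk)$. If $K<\lfloor k/2\rfloor\lfloor n/3\rfloor$, every algorithm needs order $(1/\varepsilon)\ln(1/\varepsilon)$ examples on some distribution. For $K=k$ and $n\ge18$ the coefficient of this term is $\Theta(nk)$. If $K\ge k(n+1)$ the logarithm disappears, although our constant is very large in $n$ and $k$. In the plane the threshold is exactly $k+1$, and we determine the sample complexity on both sides of it up to absolute constants. Below the threshold, no algorithm attains the incomplete Beta bound considered by Apolloni and Malchiodi.

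*Keywords:* Computational learning; Degrees of freedom; Proper learning; Convex polyhedra; Threshold networks

## 1. Introduction

Locating a half-plane up to error $\varepsilon$ takes order $1/\varepsilon$ random labelled points, and the answer can itself be a half-plane. A convex polygon with 20 edges behaves differently. If the answer may have only 20 edges, order $(1/\varepsilon)\ln(1/\varepsilon)$ points are necessary; with a 21st edge, order $1/\varepsilon$ is enough again. In higher dimension the remedy costs much more. For an intersection of just two halfspaces in $\mathbb R^{300}$, the logarithm is still there when the answer may use 99 halfspaces, and it is gone with 602.

These facts, proved below, delimit the theory of Apolloni and Malchiodi [4]. Building on [3], they regard a bounded number $\mu$ of sample points as sentries of the hypothesis, and the other $m-\mu$ as degrees of freedom. For consistent, strongly surjective algorithms they state that the error $U$ satisfies

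$$P^{(m)}(U\le\alpha)\ \ge\ I_\alpha(\mu,m-\mu+1),\qquad 0<\alpha<1,\tag{1}$$

which gives sample size $O(1/\varepsilon)$. Their main geometric example is the class of convex $k$-gons, with $\mu=\lfloor4k/3\rfloor$. They also weigh the effects of enlarging a network and of embedding knowledge about the target into it. We ask how large a network that embeds convexity must be before any algorithm can learn at this rate.

Without restrictions on the hypothesis, a class of VC dimension $d$ has sample complexity $\Theta((d+\ln(1/\delta))/\varepsilon)$ [12, 13]. A majority of three consistent concepts attains it [15], following [1, 16]. For intersections of $k$ halfspaces $d=O(nk\log k)$ [5], which is tight for $n\ge4$ [9]. A majority of convex sets, however, need not be convex.

The closest work is by Bousquet, Hanneke, Moran and Zhivotovskiy [6], on learners whose hypothesis class equals the concept class. They show that a single halfspace can be learnt optimally in this way. They also show that an infinite *hollow star number* forces $\Omega((1/\varepsilon)\ln(1/\varepsilon))$ examples along a sequence of values of $\varepsilon$, and that specially built classes force a further factor $d$. These results do not say how far the hypothesis class must be enlarged to remove the logarithm. Learning two halfspaces by any constant number of halfspaces is NP-hard [2], but that obstacle concerns running time. For $k\ge2$, we know of no earlier sample size bound that improves on the unrestricted lower bound when $K>k$, or that removes the logarithm for some finite $K$ in general dimension.

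We find that, for $n,k\ge2$:

- The logarithm persists for all $k\le K<\lfloor k/2\rfloor\lfloor n/3\rfloor$, even for randomised or inconsistent algorithms (Theorem 1).
- It disappears at $K=k(n+1)$ (Theorem 2). Thus the hypothesis needs about as many *units* as the target has *weights*.
- In the plane one spare edge is necessary and sufficient. Without it the logarithm is added to $k$, not multiplied by it (Theorem 3).

Section 2 contains the geometric constructions. Section 3 turns them into bounds on the sample size. Section 4 settles the planar case, and Section 5 collects the remaining questions.

## 2. Frames of classes of polyhedra

We first build labelled sets that concepts can almost fit in many ways, but that no hypothesis fits exactly. We then show how a wider hypothesis can reconcile many concepts at once.

**Definition 1.** A *halfspace* is a set $\{x\in\mathbb R^n:g(x)\ge0\}$ with $g$ affine, possibly constant. The class $\mathbf C_{n,k}$ consists of the intersections of $k$ halfspaces. Points inside a concept are positive and the others negative. We write $[N]=\{1,\dots,N\}$.

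**Definition 2.** Let $q,b\ge1$ and $N\ge2$ be integers. A *$(q,N,b)$-frame* for classes $(\mathbf C,\mathbf H)$ is a finite set of distinct labelled points, divided into a nonempty set $W$ of *anchors* and $q$ *rows* $\{p_{j,1},\dots,p_{j,N}\}$, such that:

1. for each $t\in[N]^q$, some $c_t\in\mathbf C$ is correct on $W$ and on all $p_{j,s}$ with $s\ne t_j$;
2. each $h\in\mathbf H$ that is correct on $W$ makes a mistake in at least $b$ rows.

**Remark 1.** This extends the hollow stars of [6] to two classes and several rows. The number of anchors matters, because each will receive probability greater than $\varepsilon$. Our first example is a familiar configuration from the piercing of circular arcs.

**Fact 1.** *Let $n,k,\ell\ge2$ and $N=k\ell+1$. Then $(\mathbf C_{n,k},\mathbf C_{n,k})$ has a $(1,N,1)$-frame with $N$ anchors.*

**Proof.** It suffices to work in a plane. The row consists of the vertices $u_i$, $i\in\mathbb Z_N$, of a regular polygon inscribed in the unit circle, labelled negative. The anchors are the midpoints of $u_i$ and $u_{i+\ell}$, labelled positive. They have norm $\cos(\pi\ell/N)>0$.

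Any $\ell$ consecutive vertices lie on or beyond a line at distance $\cos(\pi(\ell-1)/N)$ from the origin. So one half-plane containing the anchors excludes them, and $k$ half-planes exclude all vertices but any prescribed one.

Conversely, the vertices excluded by a half-plane are consecutive. If there are more than $\ell$ of them, an anchor is excluded too. Hence $k$ half-planes containing the anchors leave some vertex inside. □

For $k\ge3$ these concepts can be taken to be bounded convex $k$-gons.

### 2.1. Two halfspaces against many

Fix $1\le\kappa\le r$ and $N\ge2$. Let $E=\mathbb R^{3r+1}$ have basis $e_0$ and $e_{j,i}$, where $j\in[r]$ is the *level* and $i\in[3]$. As in the stretched grids of [7], we use rapidly growing scales, so that a linear function acts as a decision list. Choose

$$R_1=16r^2,\qquad R_j^{1/2}>2+\sum_{l<j}R_l^{20N},\tag{2}$$

and put $R_{j,1}=R_j^2$ and $R_{j,2}=R_{j,3}=R_j$.

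The set $A^+$ consists of the $7r$ vectors

$$e_{j,i},\qquad e_0-R_{j,i}^{-10N}e_{j,i},\qquad R_j^{-10}(e_{j,2}+e_{j,3})-e_0 .$$

Row $j$ consists of the vectors

$$p_{j,s}=e_0+R_j^{-20s}e_{j,1}-R_j^{10-10s}e_{j,2},\qquad s\in[N].$$

A *rule* at level $j$ is one of the $40N$ vectors

$$v_j=\pm\big(R_{j,i}^{-\theta}e_{j,i}-R_{j,3}^{-\theta}e_{j,3}\big),\qquad i\in\{1,2\},\quad\theta\in\{\tfrac12,\tfrac32,\dots,10N-\tfrac12\}.$$

The set $A^-$ consists of all vectors $u=-e_0+\sum_{j\in J}v_j$, where $J\subseteq[r]$, $|J|\le\kappa$, and $v_j$ is a rule at level $j$. Thus $|A^-|\le(40rN+1)^\kappa$.

A nonzero linear function $g$ that is nonnegative on $A^+$ has $g(e_0)>0$. After scaling to $g(e_0)=1$, define its *heights* by $g(e_{j,i})=R_{j,i}^{x_{j,i}}$. The constraints from $A^+$ give

$$-\infty\le x_{j,i}\le10N,\qquad\max\{x_{j,2},x_{j,3}\}\ge9.\tag{3}$$

The value $g(v_j)$ is a difference of two nonnegative terms, each at most $R_j^{20N}$. A term is at least $R_j^{1/2}$ if its height is at least $\theta+\frac12$. It is at most $R_j^{-1/2}\le1/(4r)$ if its height is at most $\theta-\frac12$.

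**Lemma 1.** (a) *For each $t\in[N]^r$ there are linear functions $f_t,f'_t$ such that $\{f_t\ge0,\ f'_t\ge0\}$ contains $A^+$ and all $p_{j,s}$ with $s\ne t_j$, and avoids $A^-$.*

(b) *Suppose that $\ell\le\kappa$ linear functions are nonnegative on $A^+$, and that at each point of $A^-$ one of them is negative. Then at least $r+1-\ell$ rows contain a point at which one of them is negative.*

**Proof.** (a) Let both functions equal 1 at $e_0$. At level $j$, give $f_t$ the heights $(10t_j,10t_j,-\infty)$ and $f'_t$ the heights $(-\infty,-\infty,10t_j)$. Both are nonnegative on $A^+$. Moreover $f'_t(p_{j,s})=1$, and

$$f_t(p_{j,s})=1+R_j^{20(t_j-s)}-R_j^{10(t_j-s+1)}>0\qquad\text{if }s\ne t_j .$$

Take $u=-e_0+\sum_{j\in J}v_j$, with thresholds $\theta_j$. If $10t_j<\theta_j$ for all $j\in J$, then $f_t(u)\le-1+\frac14<0$. Otherwise let $j$ be the largest level in $J$ with $10t_j>\theta_j$. Then $f_t(v_j)$ and $f'_t(v_j)$ have opposite signs and absolute values at least $R_j^{1/2}$. For the function taking the negative value, the higher levels contribute at most $\frac14$ and the lower levels at most $\sum_{l<j}R_l^{20N}$. By (2), that function is negative at $u$.

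(b) Discard zero functions and scale the others as above. Call a level *clean* if all the functions are nonnegative on its row. We claim that at a clean level each function satisfies

$$x_{j,2}\ge1\ \Longrightarrow\ x_{j,1}>x_{j,2}+4.\tag{4}$$

Write $x=x_{j,1}$ and $y=x_{j,2}$, and choose $s\in[N]$ with $10s-9\le y<10s+1$. Nonnegativity at $p_{j,s}$ gives

$$R_j^{2(x-10s)}\ge R_j^{y-10s+10}-1\ge R_j^{y-10s+9}.$$

Hence $2(x-y)\ge9-(y-10s)>8$, which proves (4).

Suppose there are $\ell$ clean levels. We visit them in decreasing order, choosing one rule and retiring one function at each. At level $j$, let $M_i$ be the largest height $x_{j,i}$ among the functions still active. There is an $i\in\{1,2\}$ with

$$|M_i-M_3|\ge2,\qquad\max\{M_i,M_3\}\ge1 .$$

Indeed, if $M_2<1$, then $M_3\ge9$ by (3), and $i=2$ works. If $M_2\ge1$, then $M_1>M_2+4$ by (4), so $M_3$ cannot be within 2 of both.

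Choose the rule $v_j$ with this $i$, with $\theta=\lfloor\max\{M_i,M_3\}\rfloor-\frac12$, and with the plus sign on the coordinate having the larger maximum. For every active $g$, the subtracted term of $g(v_j)$ is at most $1/(4r)$. For some active $g$, the added term is at least $R_j^{1/2}$. Retire that function.

The resulting point $u=-e_0+\sum v_j$ belongs to $A^-$. The function retired at level $j$ was active at all higher levels, so

$$g(u)\ge-1-\tfrac14+R_j^{1/2}-\sum_{l<j}R_l^{20N}>0 .$$

Thus no function is negative at $u$, a contradiction. At most $\ell-1$ levels are clean. □

The next fact lets us pass from affine to linear functions.

**Fact 2.** *Let $Q$ be the union of $A^+$ and the rows. There is $\Lambda>0$ such that, for every affine $g$ with $g(0)\ge0$, some linear $\tilde g$ satisfies*

$$g(\Lambda p)\ge0\Rightarrow\tilde g(p)\ge0\quad(p\in Q),\qquad g(u)<0\Rightarrow\tilde g(u)<0\quad(u\in A^-).$$

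**Proof.** For each pair $Y\subseteq Q$, $Z\subseteq A^-$ such that $\operatorname{cone}Y$ meets $\operatorname{conv}Z$, fix a common point $\sum_{p\in Y}\lambda_pp$ with $\lambda_p\ge0$. Let $\Lambda>0$ exceed the finitely many sums $\sum\lambda_p$.

Given $g$, take $Y=\{p:g(\Lambda p)\ge0\}$ and $Z=\{u:g(u)<0\}$. If $\operatorname{cone}Y$ met $\operatorname{conv}Z$, the fixed common point would lie in $\operatorname{conv}(\{0\}\cup\Lambda Y)$, where $g\ge0$, and in $\operatorname{conv}Z$, where $g<0$. So this closed cone and this compact convex set are disjoint, and a linear function separates them as required. □

**Lemma 2.** *Let $k\ge2$, $\gamma=\lfloor k/2\rfloor$, $G=\gamma\lfloor n/3\rfloor$ and $k\le K<G$. There are positive integers $q$, $A$, $b\ge(G-K)/2$ and $\kappa<2K/\gamma$ such that, for every $N\ge2$, the pair $(\mathbf C_{n,k},\mathbf C_{n,K})$ has a $(q,N,b)$-frame with at most $AN^\kappa$ anchors.*

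**Proof.** Put $r+1=\lfloor n/3\rfloor$ and $\kappa+1=\min\{r+1,\lceil2K/\gamma\rceil\}$. Since $2\gamma\le K<G$, we have $1\le\kappa\le r$ and $\kappa<2K/\gamma$. We work in $E\times\mathbb R^2\subseteq\mathbb R^n$.

For each $\alpha\in[\gamma]$, place a copy of the construction in the fibre $F_\alpha=E\times\{(\alpha,\alpha^2)\}$. It has positive anchors $\{0\}\cup\Lambda A^+$, negative anchors $A^-$, and positive rows $\{\Lambda p_{j,s}:s\in[N]\}$. Also fix a simplex in $E$ containing $A^-$. For each $\alpha<\beta$, place its vertices as positive anchors in the fibre midway between $F_\alpha$ and $F_\beta$. There are $q=\gamma r$ rows and at most $AN^\kappa$ anchors, with $A$ independent of $N$.

The affine function $\phi_\alpha(x,y,z)=z-2\alpha y+\alpha^2$ vanishes on $F_\alpha$ and is at least $\frac12$ on every other fibre used. Given $t^1,\dots,t^\gamma\in[N]^r$, intersect the $2\gamma\le k$ halfspaces

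$$f_{t^\alpha}+\Gamma\phi_\alpha\ge0,\qquad f'_{t^\alpha}+\Gamma\phi_\alpha\ge0,\qquad\alpha\in[\gamma].$$

For large $\Gamma$, the pair indexed by $\alpha$ contains all points of the frame outside $F_\alpha$. Condition 1 follows from Lemma 1(a).

Now let $h\in\mathbf C_{n,K}$ be correct on the anchors. None of its halfspaces excludes negative anchors from two copies, since it would also exclude their midpoint, which lies in a simplex of positive anchors. So if $K_\alpha$ of them exclude a negative anchor of copy $\alpha$, then $\sum K_\alpha\le K$.

When $K_\alpha\le\kappa$, restrict these halfspaces to $F_\alpha$ and apply Fact 2 and Lemma 1(b). They show that $h$ errs in at least $r+1-K_\alpha$ rows of that copy. Whatever the value of $K_\alpha$, it therefore errs in at least $(r+1)(1-K_\alpha/(\kappa+1))$ rows there. The total is at least

$$G-\frac{(r+1)K}{\kappa+1}\ \ge\ \min\Big\{G-K,\frac G2\Big\}\ \ge\ \frac{G-K}2 .$$

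Take $b=\lceil(G-K)/2\rceil$. □

### 2.2. Merging many concepts

The following lemma supplies a version of the projection of majority votes in [6], with values in a larger class. Its first step follows the low-crossing method of Chazelle and Welzl [8].

**Lemma 3.** *For $n,k\ge2$ there is $L=(nk)^{O(n^2k)}$ with the following property. For any $c_1,\dots,c_L\in\mathbf C_{n,k}$, some $h\in\mathbf C_{n,k(n+1)}$ contains every point lying in at least $L-1$ of the $c_t$, and no point lying in at most one of them.*

**Proof.** We use two standard bounds. First, $M$ halfspaces in $\mathbb R^n$ give at most $(M+1)^n$ membership patterns. Second, for any probability measure $\nu$ and $0<\eta<1$, the halfspaces can be divided into at most $(60/\eta)^{n+1}$ groups so that two members of a group differ on measure at most $\eta$. This follows from Haussler's bound $e(d+1)(2e/\rho)^d$ on covers of radius $\rho$ in VC dimension $d$ [14]. Set

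$$B=n+2,\qquad s=5kn^2,\qquad\ell=(2Bks)^{n+1},\qquad L=B(60Bk\ell^2)^{k(n+1)} .$$

Write $c_t=\bigcap_{a\in[k]}\{f_{t,a}\ge0\}$. A *block* is a $B$-element subset $I$ of $[L]$. A point $x$ *crosses* $I$ if, for some $a$, the inequality $f_{t,a}(x)<0$ holds for some but not all $t\in I$. We first find $n+1$ blocks such that no point crosses all of them.

Given $\nu$, form the groups with $\eta=1/(Bk\ell^2)$. By the pigeonhole principle, some $B$ concepts have their $a$-th halfspaces in a common group for every $a$. The points crossing this block have measure at most $\ell^{-2}$. There are finitely many blocks and patterns, so the minimax theorem gives a distribution on blocks under which each point crosses with probability at most $\ell^{-2}$.

Draw $\ell$ independent blocks from it. A fixed point crosses $s$ or more of them with probability at most $\ell^{-s}$. Since $\ell\ge60Bk$, the number of patterns is at most

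$$(kL+1)^n\le\ell^{\,n(3k(n+1)+1)}<\ell^s .$$

So there is a list of $\ell$ blocks of which every point crosses fewer than $s$.

Draw $n+1$ blocks independently and uniformly from this list. The list involves at most $Bk\ell$ halfspaces. The probability that some point crosses all the drawn blocks is therefore at most $(2Bk\ell)^n(s/\ell)^{n+1}<1$. Fix a choice for which no point does.

Let $Y$ be the set of points lying in at least $L-1$ concepts. For each chosen block $I$ and each $a\in[k]$, put

$$Z_{I,a}=\{x:f_{t,a}(x)<0\text{ for all }t\in I\}.$$

By Carathéodory's theorem, a point of $\operatorname{conv}Y$ is a convex combination of $n+1$ points of $Y$. As $|I|=n+2$, some $c_t$ with $t\in I$ contains all of them. Thus $\operatorname{conv}Y$ is disjoint from the open convex set $Z_{I,a}$, and some halfspace contains $Y$ and avoids $Z_{I,a}$. Let $h$ be the intersection of these $k(n+1)$ halfspaces. Then $Y\subseteq h$.

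If $x$ lies in at most one concept, take a chosen block $I$ that it does not cross. We have $f_{t,a}(x)<0$ for some $t\in I$ and some $a$. Hence $x\in Z_{I,a}$, and $x\notin h$. □

## 3. Learning polyhedra with a given width

### 3.1. Lower bounds

**Definition 3.** For $K\ge k$, let $m_{n,k,K}(\varepsilon,\delta)$ be the least $m$ for which some algorithm, possibly randomised, has the following guarantee. For every distribution $P$ and every $c\in\mathbf C_{n,k}$, from $m$ independent examples it outputs $h\in\mathbf C_{n,K}$ whose error $P(h\div c)$ is at most $\varepsilon$ with probability at least $1-\delta$. Here $\div$ denotes symmetric difference.

The *critical width* $K^*(n,k)$ is the least $K\ge k$ such that $m_{n,k,K}(\varepsilon,\frac12)=O(1/\varepsilon)$ as $\varepsilon\to0$.

Frames give lower bounds through the coupon collecting argument used in [6, 10].

**Lemma 4.** *Suppose $(\mathbf C,\mathbf H)$ has a $(q,N,b)$-frame with $2\varepsilon(|W|+qN)\le1$, and let $m\le b\ln N/(8\varepsilon)$. For every algorithm with outputs in $\mathbf H$ there are $P$ and $c\in\mathbf C$ on which its error is at most $\varepsilon$ with probability at most $24q/(b\sqrt N)$.*

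**Proof.** Choose $t\in[N]^q$ uniformly and take $c_t$ as the target. Give mass $w=2\varepsilon/b\le\frac13$ to each $p_{j,s}$ with $s\ne t_j$. Spread the remaining mass uniformly on $W$, so that each anchor receives at least $2\varepsilon$.

Let $V_j$ be the set of indices of the unseen points of row $j$. The sample has the same likelihood for all $t\in\prod_jV_j$, and likelihood zero otherwise. So, given the sample and the output $h$, each $t_j$ is uniform on $V_j$.

If $h$ errs on an anchor, it fails. Otherwise select $b$ misclassified points in different rows, as a function of $h$. Success requires at least $b/2$ of them to have mass zero. By Markov's inequality, the success probability is at most $(2/b)\sum_j\mathbb E[1/|V_j|]$.

Given $t$, we have $|V_j|=1+Z$, where $Z$ is a sum of $N-1$ pairwise negatively correlated indicators. Its mean satisfies

$$\lambda=(N-1)(1-w)^m\ge(N-1)e^{-2wm}\ge\sqrt N/2,$$

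and its variance is at most $\lambda$. Chebyshev's inequality gives $\Pr(Z\le\lambda/2)\le4/\lambda$. Hence $\mathbb E[1/|V_j|]\le6/\lambda\le12/\sqrt N$. The claimed bound holds on average over $t$, and so for some $t$. □

**Theorem 1.** *Let $n,k\ge2$ and $G=\lfloor k/2\rfloor\lfloor n/3\rfloor$.*

(a) *If $k\le K<G$ and $0<\delta<1$, then*

$$\liminf_{\varepsilon\to0}\frac{\varepsilon\,m_{n,k,K}(\varepsilon,\delta)}{\ln(1/\varepsilon)}\ \ge\ \frac{\lfloor k/2\rfloor\,(G-K)}{32K}.$$

(b) *If $\varepsilon\le10^{-5}/k$ and $\delta\le\frac12$, then $m_{n,k,k}(\varepsilon,\delta)>\frac1{8\varepsilon}\ln\frac1{8\varepsilon}$.*

**Proof.** (a) Apply Lemma 4 to the frame of Lemma 2 with $N=\lfloor(2\varepsilon(A+q))^{-1/\kappa}\rfloor$. As $\varepsilon\to0$, the bound on the success probability tends to zero and $\ln N\sim\ln(1/\varepsilon)/\kappa$. The lower limit is thus at least $b/(8\kappa)$, which gives the claim.

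(b) Apply Lemma 4 to Fact 1 with $N\equiv1\pmod k$ between $1/(8\varepsilon)$ and $1/(4\varepsilon)$. Then $24/\sqrt N<\frac12$. □

**Corollary 1.** *If $k\le K\le G/2$ and $0<\delta<1$, the lower and upper limits of $\varepsilon\,m_{n,k,K}(\varepsilon,\delta)/\ln(1/\varepsilon)$ as $\varepsilon\to0$ lie between $nk^2/(2880K)$ and $3nk$. In particular both are $\Theta(nk)$ when $K=k\ge2$ and $n\ge18$.*

**Proof.** For the lower bound use $\lfloor k/2\rfloor\ge k/3$ and $G\ge nk/15$. For the upper bound, $\mathbf C_{n,k}$ labels $M$ points in at most $\Pi(M)=(2M^n)^k$ ways. By [5], for $m\ge8/\varepsilon$, some consistent concept has error above $\varepsilon$ with probability at most $2\Pi(2m)2^{-\varepsilon m/2}$. This tends to zero for $m=\lceil3nk\ln(1/\varepsilon)/\varepsilon\rceil$. Finally, $n\ge18$ implies $G\ge2k$. □

For $K=k$ and $n\ge18$, the coefficient thus has the order of the number of weights, although the VC dimension is $\Theta(nk\log k)$.

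### 3.2. Learning through a wider network

We use a result of Rawal and Zhivotovskiy [15, Proposition 2.2]. Run a fixed deterministic rule that selects a consistent concept, from a class of VC dimension $d\ge1$ containing the target, on two independent samples of size $m'$. The two error sets $E_1,E_2$ satisfy

$$\|P(E_1\cap E_2)\|_{L_z}\le62400\,(d+z)/m'\qquad\text{for every integer }z\ge1.\tag{5}$$

All selections below can be made semialgebraic, and hence measurable.

**Theorem 2.** *For $n,k\ge2$, $K\ge k(n+1)$ and $0<\varepsilon,\delta<1$,*

$$m_{n,k,K}(\varepsilon,\delta)\le(nk)^{O(n^2k)}\,\frac{\ln(2/\delta)}\varepsilon .$$

*The algorithm does not depend on $\varepsilon$ or $\delta$.*

**Proof.** Take $L$ disjoint subsamples of size $m'=\lfloor m/L\rfloor$. Select a consistent $c_t\in\mathbf C_{n,k}$ on each, with error set $E_t$, and output the hypothesis of Lemma 3. It can be wrong only where at least two of the $c_t$ are wrong. Its error $U$ is therefore at most $\sum_{s<t}P(E_s\cap E_t)$, and (5) gives

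$$\|U\|_{L_z}\le62400\,L^2(d+z)/m' .$$

Take $z=\lceil\ln(1/\delta)\rceil$. By Markov's inequality, $U$ exceeds $e$ times this bound with probability at most $\delta$. So $O(L^3(d+z)/\varepsilon)$ examples suffice, where $d=O(nk\log k)$. □

**Corollary 2.** *For all $n,k\ge2$,*

$$\frac{nk}{15}\ \le\ \max\Big\{k+1,\ \Big\lfloor\frac k2\Big\rfloor\Big\lfloor\frac n3\Big\rfloor\Big\}\ \le\ K^*(n,k)\ \le\ k(n+1).$$

*If $k\le K<K^*(n,k)$, there is no finite $\mu$ for which an algorithm with outputs in $\mathbf C_{n,K}$ satisfies (1) for all $m\ge\mu$, all distributions and all targets in $\mathbf C_{n,k}$.*

**Proof.** The bounds on $K^*$ follow from Theorems 1 and 2. Inequality (1) implies $\mathbb EU\le\mu/(m+1)$, and hence $m_{n,k,K}(\varepsilon,\frac12)\le\lceil2\mu/\varepsilon\rceil$. □

**Remark 2.** In [4, Fact 5] the parameter $\mu$ is bounded by the VC dimension of the hypothesis class plus one, so it is finite here. Below the critical width, and in particular for $k$-gons learnt by $k$-gons, either the strongly surjective algorithms assumed in [4, Theorems 2 and 3] do not exist, or they do not obey the stated bounds. No larger value of $\mu$ helps. Nor does permission to misclassify sample points, since Theorem 1 does not assume consistency.

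## 4. How many edges does a polygon need?

In the plane we can replace Lemma 3 by an algorithm with $O(k)$ sentries. It uses the greedy sweep of Edelsbrunner and Preparata [11]. What we must check is that the sweep yields a stable compression in the sense of [6].

**Lemma 5.** *For each angle $\theta$ there is a consistent algorithm $\mathcal A_\theta$, defined on finite sets $S$ labelled by concepts of $\mathbf C_{2,k}$, such that:*

(a) *its output is in $\mathbf C_{2,k+1}$;*

(b) *for each $S$, its output is in $\mathbf C_{2,k}$ for some $\theta$ that equals $0$ or $\arg(u-p)+\pi/2$ with distinct $u,p\in S$;*

(c) *each $S$ has a subset $T$, with $|T|\le6k+5$, such that $\mathcal A_\theta(S')=\mathcal A_\theta(S)$ whenever $T\subseteq S'\subseteq S$.*

**Proof.** Let $Y$ be the set of positive points. If $Y$ is empty, output $\emptyset$ and take $T=\emptyset$. Otherwise write $e_\psi=(\cos\psi,\sin\psi)$, and associate with each negative point $u$ the open arc

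$$I(u)=\{\psi:\langle e_\psi,u-p\rangle>0\text{ for all }p\in Y\}.$$

Each arc has length at most $\pi$ and contains one of the at most $k$ outer normals of the target. Say that an arc *reaches* $\psi$ if it contains $\psi-\eta$ for all small $\eta>0$. Let $p(\psi)\in Y$ maximise $\langle e_{\psi-\eta},\cdot\rangle$ for all small $\eta>0$, and put

$$D(\psi)=\{x:\langle e_{\psi-\eta},x-p(\psi)\rangle\le0\text{ for all small }\eta>0\}.$$

This set contains $Y$ and agrees on $S$ with a half-plane. It excludes a negative point $u$ exactly when $I(u)$ reaches $\psi$.

Set $\psi_0=\theta$. At step $j\ge1$, the *survivors* are the negative points in $D(\psi_0)\cap\dots\cap D(\psi_{j-1})$. Stop if there are none. Their arcs do not reach $\theta$, so they can be written as open intervals within $[\theta,\theta+2\pi)$. Let $\psi_j$ be the least right endpoint, attained by a survivor $u_j$. Then $D(\psi_j)$ excludes all survivors with left endpoint below $\psi_j$. The selected arcs $I(u_1),\dots,I(u_J)$ are therefore disjoint, and $J\le k$.

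For $0\le j\le J$, let $H_j$ be the maximum margin half-plane containing $S\cap D(\psi_j)$ and excluding $S\setminus D(\psi_j)$. If the latter set is empty, take the whole plane. Output $\bigcap_jH_j$. This is consistent, and (a) holds.

For (b), take $\theta=0$ if there are no negative points. Otherwise choose a normal of the target lying in some arc. Moving counterclockwise from it, let $\theta$ be the first right endpoint of an arc containing it. This angle has the required form. All arcs containing that normal reach $\theta$, so each selected arc contains one of the other normals. Hence $J\le k-1$.

For (c), put all $p(\psi_j)$ and $u_j$ into $T$. Each nontrivial $H_j$ is determined by a shortest segment between two convex hulls, whose endpoints are convex combinations of at most two sample points each. Add these points too. Then $|T|\le(2k+1)+4(k+1)$.

Let $T\subseteq S'\subseteq S$. The set $D(\psi_0)$ is unchanged on $S'$. Suppose that $D(\psi_0),\dots,D(\psi_{j-1})$ are unchanged. The new survivors are the old ones belonging to $S'$. Their arcs can only grow, and still do not reach $\theta$, so their right endpoints are at least $\psi_j$. The arc of $u_j$ still ends at $\psi_j$, because $p(\psi_j)\in S'$ and $\langle e_{\psi_j},u_j-p(\psi_j)\rangle\le0$. Thus $\psi_j$ and $D(\psi_j)$ are unchanged. The sweep stops at the same step, and the retained shortest segments give the same $H_j$. □

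**Theorem 3.** *For $k\ge2$, $0<\varepsilon\le\frac18$ and $0<\delta\le\frac1{100}$, with absolute implied constants,*

$$m_{2,k,k}(\varepsilon,\delta)=\Theta\Big(\frac{k+\ln(1/\varepsilon)+\ln(1/\delta)}\varepsilon\Big),$$

$$m_{2,k,K}(\varepsilon,\delta)=\Theta\Big(\frac{k+\ln(1/\delta)}\varepsilon\Big)\qquad\text{for every }K\ge k+1 .$$

*In particular $K^*(2,k)=k+1$.*

**Proof.** The class shatters $k$ points in convex position, so [5, 12] give the lower bound $\Omega((k+\ln(1/\delta))/\varepsilon)$ for every $K$. For $K=k$, Theorem 1(b) supplies the remaining term when $\varepsilon\le10^{-5}/k$. For larger $\varepsilon$ we have $\ln(1/\varepsilon)=O(k)$.

For the upper bounds we use the block argument of [6]. Let $s=6k+7$ and $m\ge2s$, and divide the sample into $2s$ parts of size at least $\lfloor m/(2s)\rfloor$. If $K>k$, run $\mathcal A_0$. If $K=k$, try the at most $m^2$ angles of Lemma 5(b) and keep an output in $\mathbf C_{2,k}$.

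Some $s$ parts contain $T$ and the at most two points defining the angle. By Lemma 5(c), the output can be computed from these parts alone. It is also consistent with the other parts, which contain at least $m/4$ examples.

Fix the $s$ parts and the indices within them that define the angle. The resulting hypothesis is independent of the other parts. The probability that it has error above $\varepsilon$ and is consistent with them is at most $e^{-\varepsilon m/4}$. By the union bound, the failure probability is at most

$$4^se^{-\varepsilon m/4}\quad\text{if }K>k,\qquad\qquad m^2\,4^se^{-\varepsilon m/4}\quad\text{if }K=k .$$

Since $m^2\le(16/\varepsilon)^2e^{\varepsilon m/8}$, both upper bounds follow. □

## 5. Conclusions

Requiring a hypothesis to share the convexity of its target has a measurable price. A network with $3k$ threshold units learns an intersection of $k$ halfspaces at the optimal rate if it outputs a majority of three conjunctions [15]. If it must output a single conjunction, the rate $1/\varepsilon$ requires, and is achieved with, $\Theta(nk)$ units for all $n,k\ge2$. Below that width, no bounded number of sentries gives inequality (1).

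Our lower bounds are worst-case over distributions. The one in high dimension uses coordinates of widely different magnitudes and is asymptotic in $\varepsilon$.

Three questions remain open:

- What is the exact critical width for $n\ge3$?
- Is $nk^2/K$ the true order of the coefficient in Corollary 1 when $K$ is much larger than $k$?
- Can $O(nk)$ halfspaces give the rate of Theorem 2 with a constant polynomial in $n$ and $k$, or give inequality (1) itself?
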